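# Parameter-preserving self-concordant barriers for hyperbolic and other means

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a hyperbolic polynomial $p$ of degree $m$, Lewis and Sendov found an $m^2$-self-concordant barrier for the region $p>a$ of the hyperbolicity cone. Other known constructions give parameter $m+1$. We give an explicit barrier with parameter $m$, which is optimal for the determinant and for the elementary symmetric polynomials. The degree may be replaced by the parameter of any normal barrier for the cone. Hyperbolicity is not essential: every nonempty strict sublevel set of a $\vartheta$-self-concordant barrier $F$ has an explicit barrier with the same parameter.

We also prove a conic composition rule. Let $F$ be $\vartheta$-normal, and let $B$ be a bounded open convex set whose conic hull has a $\mu$-normal barrier, with the analytic centre of $B$ at the origin. Then the cone $\{(x,z):z\in e^{-F(x)/\vartheta}B\}$ has an explicit normal barrier with parameter $\max\{\vartheta,\mu+3\}$. For hyperbolic means the standard rule gives $\vartheta+\mu$.

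## 1. Introduction

**1. Self-concordant barriers.** In the theory of Nesterov and Nemirovskii [10], the iteration bound of an interior point method grows with the square root of a barrier parameter. The usual calculus of barriers increases this parameter whenever a constraint is added. This paper describes nonlinear constraints that can be added with no increase.

Let $Q$ be a nonempty open convex subset of a finite-dimensional real space $E$, and let $\vartheta\ge1$. A convex $C^3$ function $F:Q\to\mathbb R$ is a *$\vartheta$-self-concordant barrier* if, for all $x\in Q$ and $h\in E$,

$$|D^3F(x)[h,h,h]|\le 2\,(D^2F(x)[h,h])^{3/2},\tag{1}$$

$$F(x^j)\to\infty\quad\text{whenever } x^j\in Q \text{ converges to a point of }\partial Q,\tag{2}$$

$$(DF(x)[h])^2\le\vartheta\,D^2F(x)[h,h].\tag{3}$$

It is *$\vartheta$-normal* if in addition $Q$ is a cone and

$$F(tx)=F(x)-\vartheta\log t\qquad(x\in Q,\ t>0).\tag{4}$$

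Differentiating (4) gives

$$DF(x)[x]=-\vartheta,\qquad D^2F(x)[x,\cdot]=-DF(x),\qquad D^3F(x)[x,\cdot,\cdot]=-2D^2F(x).\tag{5}$$

Hence, for a convex function, (4) implies (3) by the Cauchy–Schwarz inequality.

We call $e^{-F/\vartheta}$ the *mean* of $F$. Condition (3) says that the mean is concave, and (4) says that it is positively homogeneous.

Write $\|h\|_x^2=D^2F(x)[h,h]$. We use the following standard facts; see [10, Chap. 2] and [9, Chap. 5].

- **(F1)** If $\|h\|_x<1$, then $x+h\in Q$. If $Q$ contains no line, then $D^2F(x)$ is positive definite.
- **(F2)** For $x,y\in Q$ and $r=\|y-x\|_x$, we have $(DF(y)-DF(x))[y-x]\ge r^2/(1+r)$.
- **(F3)** Parameters add under sums of barriers, and are multiplied by $k$ when the barrier is multiplied by $k\ge1$. They are preserved by restriction to an affine subspace meeting $Q$.
- **(F4)** If $F$ is $\vartheta$-normal and $Q$ contains no line, then $F_*(s)=\sup_x\{-s(x)-F(x)\}$ is $\vartheta$-normal on the interior of the dual cone. At $s=-DF(x)$ we have $DF_*(s)=-x$ and $D^2F_*(s)=D^2F(x)^{-1}$.
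- **(F5)** [9, Theorem 5.4.1] Let $\bar x\in Q$, let $u_i$ be recession directions of $Q$, and let $\alpha_i,\beta_i>0$. Suppose $\bar x-\beta_iu_i\notin Q$ for each $i$, and $\bar x-\sum_i\alpha_iu_i\in\operatorname{cl}Q$. Then $\vartheta\ge\sum_i\alpha_i/\beta_i$.

**2. Hyperbolic polynomials.** A homogeneous polynomial $p$ of degree $m\ge1$ on $E$, with $p(d)>0$, is *hyperbolic* with respect to $d$ if every polynomial $t\mapsto p(x+td)$ is real-rooted. Its *hyperbolicity cone* $C(p)$ is the component of $\{p\ne0\}$ containing $d$. This cone is convex, and $p$ is hyperbolic with respect to each of its points [3]. Thus for $x\in C(p)$ and $h\in E$ there are real numbers $t_1,\dots,t_m$ such that

$$p(x+\theta h)=p(x)\prod_{i=1}^m(1+\theta t_i).\tag{6}$$

The function $-\log p$ is an $m$-normal barrier on $C(p)$ [4]. Its mean is the *hyperbolic mean* $p^{1/m}$.

**3. Level sets and hypographs.** Lewis and Sendov [8] studied the sets

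$$C_{>a}(p)=\{x\in C(p):p(x)>a\},\qquad H(p)=\{(x,t):x\in C(p),\ 0<t<p(x)^{1/m}\}.$$

Their main theorem states that $-m\log(p-a)$ is an $m^2$-self-concordant barrier on $C_{>a}(p)$. From it they derived a normal barrier on $H(p)$ with parameter $O(m^2)$.

Theorem 1 below lowers $m^2$ to $m$ and extends the result to arbitrary barriers. Theorem 2 treats cones in which a mean controls a whole vector of variables. Section 3 gives examples and lower bounds, and Section 4 compares the theorems with other constructions.

## 2. Main results

We start with a cubic inequality that is used in both theorems.

**Lemma 1.** *Let $U,V\in[0,1]$ and $W\ge0$ satisfy $W^2\le(1-U^2)(1-V^2)$. Then for all $\xi,\eta,y\ge0$,*

$$\xi^3+\eta^3+\tfrac32y^2(U\xi+V\eta)+Wy^3\le(\xi^2+\eta^2+y^2)^{3/2}.$$

*Proof.* Define nonnegative numbers $b_i$ by

$$2b_0^2=UV,\quad 2b_1^2=U(1-V),\quad 2b_2^2=V(1-U),\quad b_3^2=(1-U)(1-V),$$

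and put

$$A=\begin{pmatrix}\xi&b_0y&b_1y\\ b_0y&\eta&b_2y\\ b_1y&b_2y&b_3y\end{pmatrix}.$$

Then $\operatorname{tr}A^2=\xi^2+\eta^2+y^2$, and

$$\operatorname{tr}A^3=\xi^3+\eta^3+\tfrac32y^2(U\xi+V\eta)+b_3\Big(1+\tfrac{U+V}2+\big(\tfrac3{\sqrt2}-2\big)UV\Big)y^3.$$

The coefficient of $y^3$ is at least $b_3\sqrt{(1+U)(1+V)}\ge W$. Finally, $\operatorname{tr}A^3\le(\operatorname{tr}A^2)^{3/2}$ because $A$ has real eigenvalues. □

Our first theorem concerns level sets.

**Theorem 1.** *Let $F$ be a $\vartheta$-self-concordant barrier on $Q$. Suppose that either*

*(a) $g=e^{-F/\vartheta}$; or*

*(b) $Q=C(p)$ for a hyperbolic polynomial $p$ of degree $m$, the barrier $F$ is $\vartheta$-normal, and $g=p^{1/m}$.*

*Let $c>0$ be such that $Q_c=\{x\in Q:g(x)>c\}$ is nonempty. Then*

$$f(x)=F(x)-\log\Big(1-\frac c{g(x)}\Big)$$

*is a $\vartheta$-self-concordant barrier on $Q_c$. In particular, for every hyperbolic polynomial $p$ of degree $m$ and every $a>0$,*

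$$-\log\big(p(x)^{1/m}-a^{1/m}\big)-\Big(1-\frac1m\Big)\log p(x)\tag{7}$$

*is an $m$-self-concordant barrier on $C_{>a}(p)$.*

*Proof.* Fix $x\in Q$ and $h\in E$. Primes denote derivatives along $x+\theta h$ at $\theta=0$.

**Step 0.** Put $M=\|h\|_x$ and $r=c/g$. Let $\ell_1,\ell_2,\ell_3$ be the first three derivatives of $\log r$. We claim that

$$\ell_1^2\le\ell_2\le M^2,\qquad|\ell_3|\le2M\ell_2.\tag{8}$$

In case (a), $\log r=F/\vartheta+\log c$, so (8) follows from (1), (3) and $\vartheta\ge1$. In case (b), formula (6) gives

$$\ell_1=-\frac1m\sum t_i,\qquad\ell_2=\frac1m\sum t_i^2,\qquad\ell_3=-\frac2m\sum t_i^3.$$

By (F1), $p(x+\theta h)\ne0$ when $|\theta|M<1$. Hence $|t_i|\le M$ for every $i$, and (8) follows.

In particular $g''=g(\ell_1^2-\ell_2)\le0$, so $g$ is concave and $Q_c$ is convex. A boundary point of $Q_c$ either lies in $\partial Q$ or satisfies $g=c$. Since $f\ge F$, condition (2) holds in both cases. From now on $x\in Q_c$, so $0<r<1$.

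**Step 1.** We show that $|r'''|\le3Mr''$. We have

$$r''=r(\ell_2+\ell_1^2),\qquad r'''=r(\ell_3+3\ell_1\ell_2+\ell_1^3).$$

Both vanish if $M=0$. Otherwise scale $h$ so that $M=1$, and put $u=|\ell_1|$. By (8), $u$ and $\ell_2$ lie in $[0,1]$, and

$$\frac{3r''-|r'''|}r\ge\ell_2+3u^2-3u\ell_2-u^3=\ell_2(1-u)^3+(1-\ell_2)u^2(3-u)\ge0.$$

**Step 2.** We prove (1). Put $b=r'/(1-r)$ and $y=(r''/(1-r))^{1/2}$. Then

$$f''=M^2+b^2+y^2,\qquad f'''=F'''+2b^3+3by^2+\frac{r'''}{1-r}.$$

Thus $f$ is convex. Step 1, followed by Lemma 1 with $U=V=1$ and $W=0$, gives

$$\tfrac12|f'''|\le M^3+|b|^3+\tfrac32y^2(M+|b|)\le(f'')^{3/2}.$$

**Step 3.** We prove (3). Write $f=F_1+F_2$, where $F_1=F+\log g$ and $F_2=-\log(g-c)$. Concavity of $g$ gives $(F_2')^2\le F_2''$.

The function $F_1$ is convex, since $F_1''=M^2-\ell_2\ge0$. In case (a) it equals $(1-1/\vartheta)F$. In case (b) it satisfies (4) with constant $\vartheta-1$. In either case $(F_1')^2\le(\vartheta-1)F_1''$, and therefore

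$$|f'|\le\sqrt{\vartheta-1}\,\sqrt{F_1''}+\sqrt{F_2''}\le\sqrt{\vartheta f''}.$$

Formula (7) is the case $F=-\log p$, $c=a^{1/m}$. □

The conic theorem needs two more lemmas. For $\nu\ge2$ put

$$\Gamma=\frac{\nu-2}{\sqrt{\nu(\nu-1)}}.$$

The next lemma is a pointwise form of a theorem of Hildebrand [6, Theorem 1.5]. We include a proof, whose notation is used later.

**Lemma 2.** *Let $F$ be a convex $C^3$ function on an open convex cone, satisfying (4) with constant $\nu\ge2$, and fix a point $x$ of the cone. Then (1) holds at $x$ for all $h$ if and only if*

$$|D^3F(x)[h,h,h]|\le2\Gamma\,(D^2F(x)[h,h])^{3/2}\quad\text{whenever }DF(x)[h]=0.$$

*Proof.* Write $h=sx+h_0$ with $DF(x)[h_0]=0$, and put

$$q=\frac1\nu D^2F(x)[h_0,h_0],\qquad T=-\frac1{2\nu}D^3F(x)[h_0,h_0,h_0].$$

By (5), the derivatives along $h$ are

$$F'=-\nu s,\qquad F''=\nu(s^2+q),\qquad F'''=-2\nu(s^3+3sq+T).\tag{9}$$

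Since $F'''$ is odd in $h$, inequality (1) holds for all $h$ exactly when

$$T\le\sqrt\nu\,(s^2+q)^{3/2}-s^3-3sq$$

for all $s$ and $h_0$. The derivative of the right side with respect to $s$ is

$$3\sqrt{s^2+q}\,\big(\sqrt\nu\,s-\sqrt{s^2+q}\big).$$

Hence its minimum is attained at $s=\sqrt{q/(\nu-1)}$ and equals $\sqrt\nu\,\Gamma q^{3/2}$. As $T$ is odd in $h_0$, the condition becomes

$$|T|\le\sqrt\nu\,\Gamma q^{3/2},\tag{10}$$

which is the stated inequality for $h_0$. □

**Lemma 3.** *Let $\Psi$ be a $\mu$-normal barrier on a cone containing no line. Let $\rho,e$ be points of the cone with $-D\Psi(e)[\rho]=\mu$, and put*

$$\omega=-D\Psi(\rho)[e]-\mu,\qquad N=\omega^2+4\omega+\mu.$$

*Then $\omega\ge0$, $\|e\|_\rho^2\le N$, and for every vector $w$,*

$$\Big(\frac{\mu+\omega}\mu\,D\Psi(e)[w]\Big)^2\le N\|w\|_\rho^2.$$

*Proof.* Put $r=\|e-\rho\|_\rho$. By (5) and (F2),

$$\omega=(D\Psi(e)-D\Psi(\rho))[e-\rho]\ge\frac{r^2}{1+r}\ge\max\{0,r-1\}.$$

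Hence $r^2\le\omega(1+r)\le\omega(\omega+2)$. Expanding $r^2$ by means of (5) gives $\|e\|_\rho^2=r^2+\mu+2\omega\le N$.

Now consider the dual points

$$\rho_*=-D\Psi(\rho),\qquad e_*=-\frac{\mu+\omega}\mu D\Psi(e)=-D\Psi\Big(\frac\mu{\mu+\omega}\,e\Big).$$

By (F4), $-D\Psi_*(e_*)[\rho_*]=\mu$ and $-D\Psi_*(\rho_*)[e_*]=\mu+\omega$. The inequality just proved, applied to $\Psi_*$, gives $D^2\Psi(\rho)^{-1}[e_*,e_*]\le N$. This is the last assertion. □

Let $B$ be a bounded open convex neighbourhood of $0$ in a nonzero finite-dimensional space, and let

$$\hat B=\{(t,z):t>0,\ z\in tB\}.$$

Every $\mu$-normal barrier on $\hat B$ has the form $\psi(z/t)-\mu\log t$. The minimizer of $\psi$ is the *analytic centre* of $B$. We assume below that it is the origin, as happens whenever $\psi$ is even.

**Theorem 2.** *Let $F$ be a $\vartheta$-normal barrier on a cone $K$, with mean $g=e^{-F/\vartheta}$. Let $\psi(z/t)-\mu\log t$ be a $\mu$-normal barrier on $\hat B$, with $D\psi(0)=0$. Then*

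$$\Phi(x,z)=\frac\nu\vartheta F(x)+\psi\Big(\frac z{g(x)}\Big)$$

*is a $\nu$-normal barrier on the cone*

$$K_B=\{(x,z):x\in K,\ z\in g(x)B\}$$

*in each of the following cases:*

*(i) $\nu\ge\max\{\vartheta,\mu+3\}$;*

*(ii) $B$ is the Euclidean unit ball, $\psi(z)=-\log(1-z^Tz)$, and $\nu\ge\max\{\vartheta,2\}$.*

*Proof.* **Step 0.** Replacing $F$ by $(\nu/\vartheta)F$ leaves its mean unchanged, so we may assume $\vartheta=\nu$. In case (ii) we take $\mu=2$, which gives the standard barrier of the Lorentz cone. In general $\mu\ge2$, by (F5) applied to the two edges of a planar section of $\hat B$.

For $\kappa\ge\mu$, the function

$$\Psi_\kappa(t,z)=\psi(z/t)-\kappa\log t$$

is a $\kappa$-normal barrier on $\hat B$. Only (1) needs checking, and by homogeneity we may take $t=1$. Let $\xi$ be the local norm of a direction $(s,v)$ for $\Psi_\mu$. Then $|s|\le\xi$ by (F1), and so

$$\tfrac12|\Psi_\kappa'''|\le\xi^3+(\kappa-\mu)|s|^3\le\xi\,\Psi_\kappa''\le(\Psi_\kappa'')^{3/2}.$$

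Put $\Xi=\Psi_\nu$, so that $\Phi(x,z)=\Xi(g(x),z)$. The cone $K_B$ is convex, because $g$ is concave and the gauge of $B$ is convex. Condition (4) is immediate. Along a sequence converging to a boundary point of $K_B$, either $x$ tends to $\partial K$ or $z/g(x)$ tends to $\partial B$. Since $\psi\ge\psi(0)$, condition (2) follows.

It remains to prove convexity and (1). By homogeneity it suffices to do so at points $(x,z)$ with $g(x)=1$.

**Step 1.** We compute the derivatives of $\Phi$. Put

$$\rho=(1,z),\qquad e=(1,0),\qquad\omega=D\psi(z)[z]\ge0,\qquad\lambda=\nu+\omega.$$

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm defined by $D^2\Xi(\rho)$. By (5),

$$D\Xi(\rho)=-\langle\rho,\cdot\rangle,\qquad\|\rho\|^2=\nu,\qquad\langle\rho,e\rangle=\lambda.$$

Fix a direction $(h,v)$, and define $s,q,T$ from $F$ and $h$ as in Lemma 2. Equations (9) give

$$g'=s,\qquad g''=-q,\qquad g'''=3sq+2T.$$

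Put $w=(s,v)$, $y=\sqrt{\lambda q}$, and

$$L(w)=\frac{\langle w,e\rangle}\lambda+s.$$

The chain rule yields

$$\Phi'=-\langle\rho,w\rangle,\qquad\Phi''=\|w\|^2+y^2,\qquad\Phi'''=D^3\Xi(\rho)[w,w,w]-3y^2L(w)-2\lambda T.$$

In particular $\Phi$ is convex. By (10),

$$\tfrac12|\Phi'''|\le\tfrac12\big|D^3\Xi(\rho)[w,w,w]\big|+\tfrac32y^2|L(w)|+\Gamma\sqrt{\nu/\lambda}\;y^3.\tag{11}$$

**Step 2.** We show that (1) holds at $(x,z)$ provided that

$$L(w)^2\le\Gamma^2\,\frac\omega\lambda\,\|w\|^2\quad\text{whenever }\langle\rho,w\rangle=0.\tag{12}$$

Consider a direction with $\Phi'=0$, so that $\langle\rho,w\rangle=0$. Lemma 2 for $\Xi$, together with (11) and (12), gives

$$\tfrac12|\Phi'''|\le\Gamma\Big(\|w\|^3+\tfrac32\sqrt{\omega/\lambda}\,\|w\|y^2+\sqrt{\nu/\lambda}\,y^3\Big).$$

Since $\omega/\lambda+\nu/\lambda=1$, Lemma 1 with $V=\eta=0$ bounds the right side by $\Gamma(\Phi'')^{3/2}$. Lemma 2 for $\Phi$ now gives (1) in every direction.

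**Step 3.** We prove case (ii). Here

$$\Xi(t,z)=-\log(t^2-z^Tz)-(\nu-2)\log t.$$

Put $\Delta=1-z^Tz$ and $j=2(s-z^Tv)/\Delta$, and note that $2/\Delta=\omega+2$. Differentiation gives

$$\begin{aligned}
\langle\rho,w\rangle&=j+(\nu-2)s,\\
\langle w,e\rangle&=(\omega+2)(j-s)+(\nu-2)s,\\
\|w\|^2&=(j-s)^2+(\nu-1)s^2+\frac2\Delta(v-sz)^T(v-sz).
\end{aligned}$$

If $\langle\rho,w\rangle=0$, then $j-s=-(\nu-1)s$. Therefore

$$L(w)=-(\nu-2)\frac\omega\lambda\,s,\qquad\|w\|^2\ge\nu(\nu-1)s^2.$$

Thus $L(w)^2\le\Gamma^2(\omega/\lambda)^2\|w\|^2$. This implies (12), because $\omega\le\lambda$.

**Step 4.** We turn to case (i). By Step 0 we may increase $\mu$ so that $\mu=\nu-3$. Note that $\nu\ge5$. Put $\Psi=\Psi_\mu$, and write $|w|$ for its local norm at $\rho$, so that $\|w\|^2=|w|^2+3s^2$.

The assumption $D\psi(0)=0$ gives $D\Psi(e)[w]=-\mu s$. Also $-D\Psi(\rho)[e]=\mu+\omega$. Hence Lemma 3 applies, and with $N=\omega^2+4\omega+\mu$ it gives

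$$|e|^2\le N,\qquad(\mu+\omega)^2s^2\le N|w|^2.\tag{13}$$

Suppose first that $\omega\le2\nu$. We verify (12). Let $\tau$ be the vector with $\langle\tau,w\rangle=s$ for all $w=(s,v)$. Then $\langle\tau,\rho\rangle=\langle\tau,e\rangle=1$. By (13),

$$\|e\|^2\le N+3,\qquad\|\tau\|^2\le\frac NP,$$

where

$$P=(\mu+\omega)^2+3N=4\omega^2+(2\nu+6)\omega+\mu\nu.$$

When $\langle\rho,w\rangle=0$, we have $L(w)=\langle\zeta,w\rangle$ with $\zeta=e/\lambda+\tau-2\rho/\nu$. Expanding the norm,

$$\begin{aligned}
\|\zeta\|^2&=\frac{\|e\|^2}{\lambda^2}+\|\tau\|^2+\frac2\lambda-\frac4\nu\\
&\le\Big(\frac{N+3}{\lambda^2}+\frac2\lambda-\frac3\nu\Big)+\Big(\frac NP-\frac1\nu\Big)\\
&=\frac{\mu\omega^2}{\nu\lambda^2}+\frac{(\mu-1)\omega^2+2\mu\omega}{\nu P}\\
&\le\frac{\mu\omega}\nu\Big(\frac\omega{\lambda^2}+\frac{\omega+2}P\Big).
\end{aligned}$$

Put $r=\omega/\nu\in[0,2]$. Since $\nu\ge5$,

$$\frac{\nu P-(\omega+2)\lambda^2}{\nu^2}=\nu\big(1+r+r^2(2-r)\big)-(5-2r+2r^2)\ge r(7-2r)\ge0.$$

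Thus $(\omega+2)/P\le\nu/\lambda^2$, and so

$$\|\zeta\|^2\le\frac{\nu-3}\nu\cdot\frac\omega\lambda\le\Gamma^2\,\frac\omega\lambda.$$

The last inequality uses $(\nu-1)(\nu-3)\le(\nu-2)^2$. This proves (12).

**Step 5.** Suppose now that $\omega\ge2\nu$, so that $\lambda\ge3\nu$. We prove (1) directly, for an arbitrary direction. Put

$$\xi=|w|,\quad\eta=\sqrt3\,|s|,\quad U=\frac{\sqrt N}\lambda,\quad V=\frac{1+3/\lambda}{\sqrt3},\quad W=\Gamma\sqrt{\nu/\lambda}.$$

Then $\Phi''=\xi^2+\eta^2+y^2$. From $\Xi=\Psi-3\log t$ and (13) we obtain

$$\tfrac12\big|D^3\Xi(\rho)[w,w,w]\big|\le\xi^3+3|s|^3\le\xi^3+\eta^3,$$

$$|L(w)|=\Big|\frac{D^2\Psi(\rho)[w,e]}\lambda+\Big(1+\frac3\lambda\Big)s\Big|\le U\xi+V\eta.$$

In view of (11), it suffices to check the hypotheses of Lemma 1. Using $\lambda\ge3\nu$ and $\nu\ge5$, we find

$$\lambda(1-U^2)=2\nu-4-\frac{\nu^2-3\nu-3}\lambda\ge2\nu-4-\frac{\nu-3}3\ge\frac53(\nu-2),$$

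$$1-V^2\ge1-\frac13\Big(1+\frac1\nu\Big)^2\ge\frac35\cdot\frac{\nu-1}\nu.$$

The final inequality is equivalent to $\nu^2-\nu-5\ge0$. Hence $U,V<1$, and

$$\lambda(1-U^2)(1-V^2)\ge\frac{(\nu-2)(\nu-1)}\nu\ge\frac{(\nu-2)^2}{\nu-1}=\lambda W^2.$$

This completes the proof. □

## 3. Examples and applications

### 3.1. Examples

The following consequence of (F5) will show that the parameters in our examples are optimal.

**Proposition 1.** *Let $p$ be hyperbolic, and let $u=\sum_iu_i\in C(p)$, where each $u_i\in\operatorname{cl}C(p)$. Suppose $\beta_i>0$ and $u-\beta_iu_i\notin C(p)$ for each $i$, and put $\kappa=\sum_i1/\beta_i$. Then every self-concordant barrier on $C(p)$, or on $C_{>a}(p)$ with $a>0$, has parameter at least $\kappa$. Every self-concordant barrier on $H(p)$ has parameter at least $\kappa+1$.*

*Proof.* For $C(p)$, apply (F5) with $\bar x=u$ and $\alpha_i=1$.

The mean $g=p^{1/m}$ is nonnegative and superadditive on $\operatorname{cl}C(p)$, so each $u_i$ is a recession direction of $C_{>a}(p)$. Choose $R_0>0$ with $p(R_0u)=a$. Apply (F5) at $Ru$, with $\alpha_i=R-R_0$ and with $R\beta_i$ in place of $\beta_i$, and let $R\to\infty$.

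For $H(p)$, take $\bar x=(u,\epsilon g(u))$. Use the directions $(u_i,0)$ with $\alpha_i=1-\epsilon$, together with the direction $(u,g(u))$ with $\alpha=\beta=\epsilon$. The resulting bound is $(1-\epsilon)\kappa+1$. Let $\epsilon\to0$. □

The first four examples are those of [8]. We take $a=1$ throughout.

**(a)** For $p(x)=x_1\cdots x_m$, the barrier (7) has parameter $m$. Taking the coordinate vectors as the $u_i$, with $\beta_i=1$, shows that this is optimal.

**(b)** For $p(x)=x_1^2-x_2^2-\dots-x_n^2$ with $n\ge2$, we recover the known optimal parameter $2$. Here $u_{1,2}=(1,\pm1,0,\dots,0)$.

**(c)** On the positive definite $m\times m$ matrices with $\det X>1$, the function

$$-\log\big((\det X)^{1/m}-1\big)-\Big(1-\frac1m\Big)\log\det X$$

is an $m$-self-concordant barrier. The diagonal matrix units show that $m$ is optimal.

**(d)** Let $p(X,r)=\det(r^2I_k-X^TX)$, where $X$ is $n\times k$ and $k\le n$. The degree is $2k$, and $C(p)=\{\|X\|_{\rm op}<r\}$. This cone has the $(k+1)$-normal barrier $-\log p+(k-1)\log r$; see [10, Sect. 5.4]. By Theorem 1(b),

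$$-\log p+(k-1)\log r-\log\big(1-p^{-1/(2k)}\big)$$

is a $(k+1)$-self-concordant barrier on $C_{>1}(p)$. The parameter in [8] is $4k^2$.

To see that $k+1$ is optimal, let $E_1,\dots,E_k$ be the diagonal matrix units and put $J=\sum_iE_i$. Take $u_0=(J,1)$ with $\beta_0=1+k\epsilon$, and $u_i=\epsilon(J-E_i,1)$ with $\beta_i=1$ for $1\le i\le k$. Then $\kappa\to k+1$ as $\epsilon\to0$.

**(e)** Let $p$ be the elementary symmetric polynomial of degree $m$ in $n\ge m$ variables. The barrier (7) has parameter $m$, independently of $n$. The first $m$ coordinate vectors, with $\beta_i=1$, show that this is optimal.

### 3.2. Application: hyperbolic means

Theorem 2(ii), with $z$ a scalar, gives a barrier for the hypograph of the mean of any normal barrier with parameter at least $2$.

**Corollary 1.** *Let $F$ be a $\vartheta$-normal barrier on $K$, with $\vartheta\ge2$ and mean $g$. Then*

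$$F(x)-\log\Big(1-\frac{t^2}{g(x)^2}\Big)-\log t$$

*is a $(\vartheta+1)$-normal barrier on $\{(x,t):x\in K,\ 0<t<g(x)\}$.*

*Proof.* Add $-\log t$ to the barrier of Theorem 2(ii) and use (F3). □

For $F=-\log p$ with $m\ge2$, this gives parameter $m+1$ on $H(p)$. By Proposition 1, that value is optimal in examples (a), (b), (c) and (e).

Case (i) of Theorem 2 allows one mean to bound many quantities at once.

**Corollary 2.** *Let $p$ be hyperbolic of degree $m$, let $1\le k\le n$, and put $\nu=\max\{m,k+4\}$. Then*

$$-\frac\nu m\log p(x)-\log\det\big(I_k-p(x)^{-2/m}Z^TZ\big)$$

*is a $\nu$-normal barrier on*

$$\{(x,Z)\in C(p)\times\mathbb R^{n\times k}:\|Z\|_{\rm op}<p(x)^{1/m}\}.$$

*For $p$ as in example (a), (c) or (e), every self-concordant barrier on this cone has parameter at least $\max\{m,k+1\}$. For these polynomials, $\nu$ is therefore optimal when $k\le m-4$, and is always within $3$ of optimal.*

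*Proof.* Apply Theorem 2(i) with $\psi(Z)=-\log\det(I_k-Z^TZ)$, for which $\mu=k+1$ by example (d). For the lower bound, restrict a barrier to the subspaces $Z=0$ and $x\in\mathbb Rd$, and use the examples above. □

Taking $Z$ diagonal, we see that as many as $m-4$ constraints $|z_j|<p(x)^{1/m}$ can be imposed while the parameter stays equal to $m$.

The same restriction argument applies in general, since $K$ and $\hat B$ are both sections of $K_B$. If $\vartheta$ and $\mu$ are the least parameters of normal barriers on these two cones, then the least such parameter on $K_B$ lies between $\max\{\vartheta,\mu\}$ and $\max\{\vartheta,\mu+3\}$. We do not know whether the constant $3$ can be removed.

*Note 1.* The centring assumption in Theorem 2 cannot be dropped. Let $g$ be the geometric mean on the positive orthant of $\mathbb R^m$, and let $B=(-\epsilon^2,1)^k$ with $\epsilon>0$ small. The cone $\hat B$ is linearly isomorphic to the diagonal section of example (d), so it has a $(k+1)$-normal barrier.

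Write $\mathbf 1$ for a vector of ones and $\mathbf e_i$ for coordinate vectors. Apply (F5) to $K_B$ at $(\mathbf 1,\epsilon\mathbf 1)$. Use the directions $(\mathbf e_i,0)$ with $\alpha=1-k\epsilon$ and $\beta=1$, and the directions $(\mathbf 1,\mathbf e_j)$ with $\alpha=\epsilon$ and $\beta=\epsilon+\epsilon^2$. Every barrier on $K_B$ then has parameter at least

$$m(1-k\epsilon)+\frac k{1+\epsilon},$$

which tends to $m+k$ as $\epsilon\to0$.

## 4. Relationship with earlier results

A footnote in [8] records Nemirovski's observation that barriers of this kind can be derived from the compatibility theory of [10, Sect. 5.1]. Coey, Kapelevich and Vielma [2, Proposition 7.1] used that theory to obtain parameter $m+1$ for the root-determinant cone of a Euclidean Jordan algebra of rank $m$. He, Saunderson and Fawzi [5] gave a general criterion for compatibility.

This approach covers every hyperbolic mean $g$. If $\bar t$ is the average of the numbers $t_i$ in (6), then

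$$g''=-\frac gm\sum(t_i-\bar t)^2,\qquad g'''=\frac gm\sum(t_i-\bar t)^2(2t_i+\bar t),$$

so $g$ is compatible with $C(p)$ with constant $1$. The composition theorem [9, Theorem 5.4.4] then gives parameter $\vartheta+1$ on $C_{>a}(p)$, starting from any $\vartheta$-self-concordant barrier on $C(p)$. For $F=-\log p$ it gives $m+\mu$ on $K_B$. For a sublevel set $\{F<\gamma\}$ of a general barrier, the known function $F-\log(\gamma-F)$ also gives $\vartheta+1$; see [9, Sect. 5.3].

Theorem 1 removes the extra unit in both level-set bounds, provided in the first that the barrier on $C(p)$ is normal. Its Step 2 is the usual compatibility argument, applied to $-1/g$ in place of $g$. Theorem 2 replaces $m+\mu$ by $\max\{m,\mu+3\}$ when $B$ is centred, and it needs no polynomial structure. In Corollary 2 with $k=m-4$, for instance, the parameter falls from $2m-3$ to $m$.

For products of coordinates more was known. Roy and Xiao [11], proving a conjecture of Chares [1], obtained parameter $m+1$ for generalized power cones with $m$ factors. They obtained the same parameter for the nonnegative power cone. By (6), their barriers with equal exponents transfer to hyperbolic polynomials. The value $m+1$ for $H(p)$ should thus be credited to them, and the new content of Corollary 1 is its validity for other normal barriers.

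In example (a), formula (7) is, up to a constant, a restriction of the Roy–Xiao barrier for the nonnegative power cone. Restriction alone gives only the bound $m+1$. In that example the value $m$ is also attained by the universal barrier, whose parameter is at most the dimension [7]. In example (c), the dimension bound is $m(m+1)/2$.

Finally, the barrier in Theorem 2(ii) has the same general shape as two barriers for the three-dimensional power cone. One was conjectured by Chares [1], and the other was proved optimal by Zhang, Fu and Dai [12], who also use Hildebrand's criterion. They show that the cone $|z|<x_1^{\alpha}x_2^{1-\alpha}$ has optimal normal parameter $3/(1+\min\{\alpha,1-\alpha\})$, which exceeds $2$ when $\alpha\ne1/2$. For rational $\alpha$ the right side of the constraint is a hyperbolic mean on the quadrant, a cone with a $2$-normal barrier. Their result therefore shows that Theorem 2(ii) has no analogue of Theorem 1(b): the mean of $F$ cannot be replaced there by an arbitrary hyperbolic mean on the same cone.
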